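# Backdoor and Frontdoor Adjustment Beyond Tractable Conditioning Sets: Tight Exponents under SETH

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Kwiatkowska showed that backdoor adjustment is #P-hard on structured decomposable, deterministic probabilistic circuits. They also gave polynomial-time backdoor and frontdoor algorithms, which need the circuit to be deterministic on the conditioning set. We determine the price of relaxing this requirement when parameters are written as fractions. Suppose that a structured circuit $C$ is deterministic on the conditioning set together with further variables that have $k$ joint values. For fixed $k\ge2$, we prove under the Strong Exponential Time Hypothesis that estimating the backdoor and frontdoor values within 50% takes time $|C|^{k+1-o(1)}$ and $|C|^{k+2-o(1)}$, respectively. Both exponents are tight: we attain them with algorithms that return $N$ significant bits at a cost polynomial in $N$. In particular, circuits of the shape used in the original hardness proof are easy to any polynomial precision in this encoding. Finally, we construct positive, constant-width circuits on which every backdoor and frontdoor formula is easy in this sense, while the napkin formula with a covariate is #P-hard to polynomial precision and NP-hard to estimate within 50%.

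## 1 Introduction

Causal identification turns a question about an intervention into a formula in the observational distribution $p$. The two standard examples are the backdoor and frontdoor formulae,

$$\mathrm{BD}=\sum_{\boldsymbol z}p(\boldsymbol z)\,p(\boldsymbol y|\boldsymbol x,\boldsymbol z),\qquad 
\mathrm{FD}=\sum_{\boldsymbol z}p(\boldsymbol z|\boldsymbol x)\sum_{\boldsymbol x'}p(\boldsymbol x')\,p(\boldsymbol y|\boldsymbol x',\boldsymbol z).$$

Wang and Kwiatkowska [1] asked when these can be evaluated from a probabilistic circuit $C$ for $p$. Their Theorem 1 says that BD is #P-hard on structured decomposable, deterministic circuits, and its proof uses a binary treatment and outcome. Their Theorem 2 gives algorithms with running times $O(|C|^2)$ and $O(|C|^3)$. These require $\boldsymbol X\cup\boldsymbol Z$ to be a *tractable conditioning set* of a strongly deterministic circuit. Read together, the theorems suggest that one bit of missing determinism takes the problem from quadratic time to #P-hardness.

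We show that, when parameters are ordinary fractions and the answer is wanted to $N$ bits, the cost rises in steps instead. We measure missing determinism by the *defect* $k$: the number of joint values of the variables that must be added to $\boldsymbol X\cup\boldsymbol Z$ to restore it. The algorithms of [1] need $k=1$, and its hard instances have $k=2$. Our results are as follows.

- For every fixed $k\ge 2$, under the Strong Exponential Time Hypothesis (SETH), the exponent of $|C|$ is at least $k+1$ for BD and $k+2$ for FD. This holds even for one bit of the answer (Theorem 1).
- On structured circuits these exponents suffice for $N$ bits, at a cost polynomial in $N$ (Theorem 2). For a structured deterministic circuit over $\boldsymbol X$, $\boldsymbol Z$ and one binary outcome, the backdoor exponent is therefore exactly three under SETH.
- This tractability does not extend to all identifiable effects. The napkin formula with a covariate conditions twice, leaving at most two bits free each time. It is #P-hard to polynomial precision on circuits of constant width (Theorem 3).

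The second result is consistent with [1]. That reduction has leaf values $e^{-w_i}$, where the $w_i$ come from binary-coded number partitioning instances [4]. It runs in polynomial time if parameters are stored through their logarithms, but as fractions the same parameters need exponentially many digits.

**Related Work** Wang and Kwiatkowska [2] later replaced strong determinism by marginal determinism and gave sufficient conditions for an extended napkin formula. Wang et al. [3] obtained linear backdoor and quadratic frontdoor algorithms under additional determinism. These are the best algorithms we know of, and their backdoor and frontdoor results all require $k=1$. Dechter et al. [5] bound the cost of causal formulae on a different input, the empirical distribution of a sample.

Our algorithm uses known product and power operations on circuits [6, 7]. Its closest precursor is Khosravi et al. [8], who approximate expected logistic predictions from exact moments and a single Taylor expansion. Grouping likelihood ratios by magnitude gives approximation schemes for total variation distance whose cost is polynomial in $1/\varepsilon$ [9]. We obtain cost polynomial in $\log(1/\varepsilon)$ by using a separate expansion at each magnitude, an idea familiar from multipole methods [10]. Theorem 1 builds on the known SETH-hardness of intersecting automata [11, 12]. The new step is to make one causal formula test $k+1$ or $k+2$ automata at once.

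## 2 Preliminaries

A *circuit* $C$ over finite-valued variables $\boldsymbol V$ is a rooted DAG of weighted sums, binary products and leaves. Each leaf is a table on one variable. The *parameters* are the weights and table entries. They are non-negative fractions with numerator and denominator at most $2^\beta$. The size $|C|$ counts edges and table entries.

The *scope* of a node is the set of variables below it. All circuits are smooth (the children of a sum have equal scopes) and decomposable (the children of a product have disjoint scopes). A circuit is *structured* if its products split their scopes according to a *vtree*, a binary tree with leaf set $\boldsymbol V$. We write $C(\boldsymbol w)$ for the sum of $C$ over all completions of $\boldsymbol w$, and put $p=C/C(\emptyset)$. Conditional probabilities given null events are read as zero.

An *induced tree* starts at the root and keeps one child of each sum and both children of each product that it reaches. The value of $C$ is the sum of the values of its induced trees. Let $h$ be the largest number of sums and leaves in an induced tree. Always $h\le |C|$. In the usual case where no sum has a sum as a child, $h\le3|\boldsymbol V|$.

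A circuit is *$\boldsymbol W$-deterministic* if, for each sum whose scope meets $\boldsymbol W$ and each $\boldsymbol w$, at most one child has a nonzero marginal at $\boldsymbol w$ [2, 3]. It is *deterministic* if it is $\boldsymbol V$-deterministic. It is *strongly deterministic* if, at each sum, the variables in the left vtree child suffice to rule out all children but one. Such a circuit is $\boldsymbol W$-deterministic for each of the tractable conditioning sets $\boldsymbol W$ of [1].

An ordered decision diagram that reads every variable and has numerical terminals gives a structured, strongly deterministic circuit. Each decision becomes a sum of products of an indicator and a successor, and the last decision becomes a leaf.

Throughout, $\boldsymbol X,\boldsymbol Y,\boldsymbol Z$ are disjoint, $\boldsymbol X$ is nonempty, and $\boldsymbol x,\boldsymbol y$ are part of the input.

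**Definition 1** (Defect). *A circuit has defect at most $k$ if we are given a set $\boldsymbol S\subseteq\boldsymbol V\setminus(\boldsymbol X\cup\boldsymbol Z)$, with at most $k$ joint values, such that the circuit is $(\boldsymbol X\cup\boldsymbol Z\cup\boldsymbol S)$-deterministic.*

**Definition 2** (Precision). *To compute $F\ge0$ to $N\ge1$ bits is to output a rational $\tilde F$ with $|\tilde F-F|\le2^{-N}F$.*

We put $\Lambda=h+\beta+N+\log_2|C|$ and count bit operations on a random-access machine. SETH [13] asserts that for every $\varepsilon>0$ there is a $q$ such that $q$-SAT on $n$ variables has no $O(2^{(1-\varepsilon)n})$-time algorithm. All proofs are in Appendix A.

## 3 Lower Bounds for Backdoor and Frontdoor Adjustment

We first explain why precision has to be part of the problem. Already at defect two, the exact answer can be too long to write down.

**Proposition 1** (Length of Exact Values). *There are structured, strongly deterministic circuits of defect at most two, size $O(n)$ and parameter length $O(n\log n)$ for which the reduced denominator of BD has $\Omega(2^n)$ bits.*

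Output length says nothing about the cost of the leading digits. Our main lower bound concerns the very first one.

**Theorem 1** (Lower Bounds). *Assume SETH, and fix $k\ge2$ and $\varepsilon>0$. On structured circuits of defect at most $k$, no algorithm computes BD to one bit in time $|C|^{k+1-\varepsilon}\Lambda^{O(1)}$, or FD to one bit in time $|C|^{k+2-\varepsilon}\Lambda^{O(1)}$. This holds even for strictly positive, strongly deterministic circuits over $\boldsymbol X\cup\{Y\}\cup\boldsymbol Z$, where $Y$ has $k$ values and all other variables are binary.*

The idea is that each of the $k$ terms in the denominator of $p(y|\boldsymbol x,\boldsymbol z)$ can veto an assignment. Each marginal that multiplies this conditional supplies one more veto. BD has one such marginal and FD has two.

These instances are valid causal problems. Every positive distribution on $(\boldsymbol X,Y,\boldsymbol Z)$ is compatible with the backdoor graph, by the chain rule. It is also compatible with the frontdoor graph, by letting the latent confounder equal $\boldsymbol X$.

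The same construction gives #P-hardness with parameters of polynomial length, if either the bound on the defect or the vtree is removed.

**Proposition 2** (Hardness with Short Parameters). *Computing BD to $|\boldsymbol V|+1$ bits is #P-hard (i) on structured, strongly deterministic circuits of unbounded defect, and (ii) on deterministic circuits of defect at most two that need not be structured.*

## 4 Matching Algorithms via Local Expansions

The instances of [1] reduce to the sum $\sum_{\boldsymbol z}1/(1+a(\boldsymbol z))$, where $a(\boldsymbol z)=\prod_i\theta_i^{z_i}$. They illustrate our method.

**Local Expansions** Round each $\theta_i$ up to a power $\rho^{e_i}$ of a number $\rho$ slightly above one. The integer $E(\boldsymbol z)=\sum_ie_iz_i$ takes polynomially many values and determines $a(\boldsymbol z)$ within a factor of two. On each level set of $E$, a geometric series of degree $N$ in $a$ therefore gives $N$ bits of $1/(1+a)$.

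**Exact Moments** It remains to sum $a(\boldsymbol z)^m$ over each level set, for $m\le N$. These sums are exactly the coefficients of $\prod_i(1+\theta_i^m\lambda^{e_i})$, viewed as a Laurent polynomial in $\lambda$. The rounding only selects which series to use, so it does not limit the precision.

In general, the denominator is a sum of $k$ deterministic circuits. Each evaluates to a single product of parameters on any assignment, so we can apply these two steps to all $k$ at once.

**Theorem 2** (Matching Upper Bounds). *On structured circuits of defect at most $k$, BD can be computed to $N$ bits deterministically in time $|C|^{k+1}\Lambda^{O(k)}$, and FD in time $|C|^{k+2}\Lambda^{O(k)}$.*

No positivity or bound on width is assumed. When $\boldsymbol V=\boldsymbol X\cup\boldsymbol Y\cup\boldsymbol Z$, ordinary determinism lets us take $\boldsymbol S=\boldsymbol Y$, whatever the vtree. Since $h\le|C|$, we obtain a limit on how far the hardness theorem of [1] can be strengthened.

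**Corollary 1.** *For structured deterministic circuits over $\boldsymbol X\cup\boldsymbol Y\cup\boldsymbol Z$ with a bounded number of outcome values, BD and FD can be computed to $N$ bits in time polynomial in $N$ and the input length. With $N$ in unary, neither problem is #P-hard unless $\mathrm P=\mathrm P^{\#\mathrm P}$.*

## 5 Hardness of Nested Conditioning

The programme of [1] is to evaluate causal formulae by composing marginalization, product and conditioning. After Theorem 2, one might hope that any fixed composition is easy to high precision, provided that each conditioning step leaves only a few bits free. We show that this fails with two such steps.

Take the napkin graph [14], with edges $\boldsymbol W\to R\to X\to Y$, $\boldsymbol W\leftrightarrow X$ and $\boldsymbol W\leftrightarrow Y$. Add a covariate $\boldsymbol K$ that is a parent of all four. Given $\boldsymbol K$, the set $\boldsymbol W$ is a backdoor set for $R$, and $X$ and $Y$ are unconfounded once $R$ is set by intervention. Hence, for positive $p$ and any $r$,

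$$p_{X=1}(Y=1)=\sum_{\boldsymbol\kappa}p(\boldsymbol\kappa)\,
\frac{\sum_{\boldsymbol w}p(\boldsymbol w|\boldsymbol\kappa)\,p(X=1,Y=1|r,\boldsymbol w,\boldsymbol\kappa)}
{\sum_{\boldsymbol w}p(\boldsymbol w|\boldsymbol\kappa)\,p(X=1|r,\boldsymbol w,\boldsymbol\kappa)}.\tag{1}$$

**Theorem 3** (Hardness of the Napkin Formula). *There is a family of strictly positive, structured, strongly deterministic circuits over binary variables, with $O(1)$ nodes per scope, such that:*

1. *each represents the observational distribution of a causal model with the graph above, where $R,X,Y$ are single bits;*
2. *computing (1) to $|\boldsymbol V|$ bits is #P-hard, and computing it to one bit is NP-hard;*
3. *for every choice of three disjoint sets of variables, BD and FD can be computed to $N$ bits in time polynomial in $N$ and the input length.*

The hardness cannot come from intersecting large automata, because the circuits have constant width. Instead, the inner sums of (1) solve a subset-sum problem with small numbers on the items selected by $\boldsymbol\kappa$. The division turns the result into a yes-or-no answer. The outer sum then counts the selections for which the answer is no.

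## 6 Conclusion

For structured circuits with fractional parameters and fixed defect $k\ge2$, the exponents of backdoor and frontdoor adjustment are $k+1$ and $k+2$ under SETH. They are the same for one bit as for $N$ bits, up to factors polynomial in $\Lambda$. Nested conditioning is #P-hard at polynomial precision even on constant-width circuits.

Our algorithms return a value for given $\boldsymbol x,\boldsymbol y$, whereas those of [1] return a circuit. We have not optimized the factor $\Lambda^{O(k)}$. We also leave open the complexity of comparing BD *exactly* with a threshold at fixed defect, which polynomially many bits need not decide.

## References

[1] B. Wang and M. Kwiatkowska. Symbolic causal inference via operations on probabilistic circuits. NeurIPS workshops, 2022.

[2] B. Wang and M. Kwiatkowska. Compositional probabilistic and causal inference using tractable circuit models. AISTATS, 2023.

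[3] B. Wang, D. D. Mauá, G. Van den Broeck and Y. Choi. A compositional atlas for algebraic circuits. NeurIPS, 2024.

[4] G. Van den Broeck, A. Lykov, M. Schleich and D. Suciu. On the tractability of SHAP explanations. AAAI, 2021.

[5] R. Dechter, A. Raichev, A. Ihler and J. Tian. Graph-based complexity for causal effect by empirical plug-in. AISTATS, 2025.

[6] Y. Shen, A. Choi and A. Darwiche. Tractable operations for arithmetic circuits of probabilistic models. NeurIPS, 2016.

[7] A. Vergari, Y. Choi, A. Liu, S. Teso and G. Van den Broeck. A compositional atlas of tractable circuit operations for probabilistic inference. NeurIPS, 2021.

[8] P. Khosravi, Y. Choi, Y. Liang, A. Vergari and G. Van den Broeck. On tractable computation of expected predictions. NeurIPS, 2019.

[9] W. Feng, L. Liu and T. Liu. On deterministically approximating total variation distance. SODA, 2024.

[10] L. Greengard and V. Rokhlin. A fast algorithm for particle simulations. *J. Comput. Phys.*, 1987.

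[11] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theor. Comput. Sci.*, 2005.

[12] M. de Oliveira Oliveira and M. Wehar. On the fine grained complexity of finite automata non-emptiness of intersection. DLT, 2020.

[13] R. Impagliazzo and R. Paturi. On the complexity of k-SAT. *J. Comput. Syst. Sci.*, 2001.

[14] J. Pearl and D. Mackenzie. *The Book of Why*. Basic Books, 2018.

[15] J. S. Provan and M. O. Ball. The complexity of counting cuts and of computing the probability that a graph is connected. *SIAM J. Comput.*, 1983.

[16] P. Erdős and P. Turán. On a problem of Sidon in additive number theory, and on some related problems. *J. London Math. Soc.*, 1941.

## A Proofs

### A.1 Proof of Proposition 1

Let $\pi_1,\dots,\pi_n$ be the first $n$ primes. Put $a(\boldsymbol z)=\prod_i\pi_i^{z_i}$ and $P=\prod_i\pi_i$, so that $\log P=O(n\log n)$. For an integer $t\in(P,4P]$, define $C(x,y,\boldsymbol z)$ by

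$$C(1,1,\boldsymbol z)=t,\qquad C(1,0,\boldsymbol z)=a(\boldsymbol z),\qquad C(0,0,\boldsymbol z)=C(0,1,\boldsymbol z)=1.$$

As in [1], branching on $X$ and $Y$ and then multiplying leaves gives a circuit of size $O(n)$ with the stated structure. For $x=y=1$,

$$C(\emptyset)\cdot\mathrm{BD}=2^nt+2t\sum_{\boldsymbol z}\frac1{t+a(\boldsymbol z)}.$$

For each $\boldsymbol z$, the number $t+a(\boldsymbol z)$ covers $(2P,4P]$ as $t$ varies. This interval contains $\Omega(P/\log P)$ primes. By averaging, some $t$ makes $\Omega(2^n/\log P)$ of the distinct numbers $t+a(\boldsymbol z)$ prime.

Each such prime exceeds $t>P$, so it does not divide $2t$. It also divides no other $t+a(\boldsymbol z')$, since these numbers differ by less than $P$. As $C(\emptyset)$ is an integer, the prime divides the reduced denominator of BD. The product of these primes has $\Omega(2^n)$ bits. ∎

### A.2 Proof of Theorem 1

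Let $f_1,\dots,f_r$ be satisfiable Boolean functions on $\{0,1\}^\ell$, where $r=k+1$ for BD and $r=k+2$ for FD. Let $n_j$ be the number of models of $f_j$, and $I$ the number of common models. Put $M=2^\ell$ and $\delta=M^{-4}$. We assume $M>100k$, adding unused variables if necessary.

We use one observation repeatedly. Suppose a distribution is proportional to $f+\eta$, where $f$ is a nonzero Boolean function and $\eta\ge0$. It is then a mixture that gives weight at least $1-\sum\eta$ to the uniform distribution on the models of $f$. So its total variation distance from that distribution is at most $\sum\eta$.

**The conditional.** Define

$$T(1,\boldsymbol z)=\begin{cases}1&f_1(\boldsymbol z)=1\\ \delta&\text{otherwise,}\end{cases}\qquad
T(j,\boldsymbol z)=\begin{cases}1&f_j(\boldsymbol z)=1\\ 1/\delta&\text{otherwise}\end{cases}\quad(2\le j\le k).$$

The ratio $T(1,\boldsymbol z)/\sum_jT(j,\boldsymbol z)$ equals $1/k$ if $f_1,\dots,f_k$ all hold. Otherwise it is at most $\delta$, because $k\ge2$.

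**Backdoor.** Let $X$ be a bit and $Y\in\{1,\dots,k\}$. Set $C(1,j,\boldsymbol z)=T(j,\boldsymbol z)$. Set $C(0,j,\boldsymbol z)=\delta^{-2}$ if $f_{k+1}(\boldsymbol z)=1$, and $1$ otherwise. Then

$$\delta^2C(\boldsymbol z)/k=f_{k+1}(\boldsymbol z)+\eta(\boldsymbol z),\qquad0\le\eta\le2\delta.$$

So $p(\boldsymbol Z)$ is within $2M\delta$ of uniform on the models of $f_{k+1}$. For $x=y=1$ this gives

$$\Big|\mathrm{BD}-\frac{I}{k\,n_{k+1}}\Big|\le3M\delta.\tag2$$

**Frontdoor.** Let $\boldsymbol X=(X_0,\bar{\boldsymbol X})$ and $\boldsymbol Z=(Z_0,\bar{\boldsymbol Z})$, where the barred parts have $\ell$ bits each. Define $C$ at $Y=j$ as follows.

| $(x_0,z_0)$ | Value of $C$ |
|---|---|
| $(0,0)$ | $T(j,\bar{\boldsymbol z})$, with $f_1(\bar{\boldsymbol z})$ replaced by $f_1(\bar{\boldsymbol z})\wedge[\bar{\boldsymbol x}=\bar{\boldsymbol z}]$ |
| $(1,0)$ | $\delta^{-1}$ if $f_{k+1}(\bar{\boldsymbol z})=1$, otherwise $1$ |
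| $(0,1)$ | $\delta^{-2}$ if $f_{k+2}(\bar{\boldsymbol x})=1$, otherwise $1$ |
| $(1,1)$ | $1$ |

Take $\boldsymbol x=(1,0,\dots,0)$ and $y=1$. Then

$$\delta\, C(\boldsymbol x,\boldsymbol z)/k=[z_0=0]\,f_{k+1}(\bar{\boldsymbol z})+\eta,\qquad
\delta^2C(\boldsymbol x')/(kM)=[x_0'=0]\,f_{k+2}(\bar{\boldsymbol x}')+\eta',$$

with $0\le\eta\le\delta$ and $0\le\eta'\le2\delta$. Each distribution lives on $2M$ points. Replacing $p(\boldsymbol z|\boldsymbol x)$ and $p(\boldsymbol x')$ by the corresponding uniform distributions therefore changes FD by at most $6M\delta$. After this replacement, the conditional is evaluated only in the first row of the table. Hence

$$\Big|\mathrm{FD}-\frac{I}{k\,n_{k+1}n_{k+2}}\Big|\le7M\delta.\tag3$$

By (2) and (3), either value is at most $7/M^3$ if $I=0$. If $I\ge1$, it is at least $1/(kM^2)-7/M^3>93/M^3$. One bit of precision distinguishes the two cases.

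**From satisfiability.** Take a $q$-CNF on $n$ variables and, following [11, 12], split the variables into $r$ groups of size at most $\lceil n/r\rceil$. A string in $\{0,1\}^\ell$ consists of an assignment followed by $\lceil\log_2r\rceil$ bits per clause. These bits name a group, through a fixed surjection.

Let $f_j$ say that every clause naming group $j$ has a true literal in group $j$. Each $f_j$ is satisfiable, since all clauses may name another group. The $f_j$ have a common model exactly when the CNF is satisfiable.

Each $f_j$ has an ordered decision diagram of width $O(2^{n/r})$, which remembers the bits of group $j$ and the current name. Use the order $X,Y,Z_1,\dots,Z_\ell$ for BD. Use the order $X_0,Z_0,Y,X_1,Z_1,\dots,X_\ell,Z_\ell$ for FD, so that testing $\bar{\boldsymbol x}=\bar{\boldsymbol z}$ costs a constant factor in width.

The resulting circuits are positive, structured and strongly deterministic, and $\boldsymbol S=\{Y\}$ shows that their defect is at most $k$. They have $|C|\le2^{n/r}\mathrm{poly}(n)$ and $\Lambda=\mathrm{poly}(n)$. Time $|C|^{r-\varepsilon}\Lambda^{O(1)}$ would thus solve $q$-SAT in time $2^{(1-\varepsilon/r)n}\mathrm{poly}(n)$ for every $q$, contradicting SETH. ∎

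### A.3 Proof of Proposition 2

Use the backdoor construction with $f_{k+1}\equiv1$. By (2), $|kM\cdot\mathrm{BD}-I|\le3k/M^2<1/8$. Computing BD to $\ell+3=|\boldsymbol V|+1$ bits adds an error of at most $1/4$ to $kM\cdot\mathrm{BD}$. Rounding therefore recovers $I$.

For (i), let $f_1,\dots,f_k$ be the clauses of a CNF. Each has a decision diagram of width two in any order.

For (ii), take $k=2$ and use the standard device of one bit per variable occurrence. Let $f_1$ check the clauses, and let $f_2$ check that all occurrences of each variable agree. Each has a constant-width diagram in its own order.

In both cases the circuit has polynomial size, and $I$ is the number of satisfying assignments up to a known power of two. ∎

### A.4 Proof of Theorem 2

We need the usual product algorithm [6, 7] for several circuits over a ring.

**Lemma 1.** *Let $C_1,\dots,C_r$ be smooth circuits over $\boldsymbol U$ that respect one vtree and have parameters in a commutative ring. Then $\sum_{\boldsymbol u}\prod_iC_i(\boldsymbol u)$ can be computed with $O(r\prod_i|C_i|)$ ring operations.*

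*Proof.* Compute the corresponding sum for every tuple of nodes with a common scope, storing the results. If the tuple contains a sum node, expand the first one by linearity. Otherwise its nodes are either all leaves or all products. Leaves are handled directly. Products split their scope in the same way, so the sum factors into the sums for the left and right tuples. Adding these costs over all tuples gives the bound. ∎

*Proof of Theorem 2.* Write $\boldsymbol U=\boldsymbol X\cup\boldsymbol Z$.

**Step 1: Dyadic parameters.** Round every parameter up to a multiple of $2^{-\beta'}$, where $\beta'=\beta+N+\lceil\log_2h\rceil+5$. Zeros are preserved, and nonzero parameters grow by a factor of at most $1+2^{-N-5}/h$. Every marginal therefore grows by a factor of at most $\exp(2^{-N-5})$.

Each term of BD or FD is a ratio of two products of at most three marginals. Both values thus change by a relative amount of at most $2^{-N-3}$. It suffices to reach relative error $2^{-N-1}$ for the rounded circuit, which we again call $C$.

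**Step 2: Splitting the denominator.** Fix a value $s$ of $\boldsymbol S$. Evaluate the leaves on $\boldsymbol S$ at $s$, and replace each leaf outside $\boldsymbol U\cup\boldsymbol S$ by the total of its table. Every node whose scope misses $\boldsymbol U$ becomes a constant. Replace each product with exactly one constant child by a unary sum weighted by that constant.

This gives a circuit $a_s(\boldsymbol u)=C(\boldsymbol u,s)$ of size at most $|C|$, on the vtree restricted to $\boldsymbol U$. It is deterministic, because $C$ is $(\boldsymbol U\cup\boldsymbol S)$-deterministic. Its induced trees use at most $h$ parameters, since each new constant replaces at least one leaf. Each new constant is a sum of at most $|C|^h$ products of at most $h$ parameters, so it is dyadic with $\Lambda^{O(1)}$ bits.

Repeat the construction after zeroing the leaf entries that disagree with $\boldsymbol y$. This gives a circuit $b_s$ with the same graph, in which the parameter $\theta'$ corresponding to $\theta$ satisfies $0\le\theta'\le\theta$. With $D=\sum_sa_s$, we have $p(\boldsymbol y|\boldsymbol u)=\sum_sb_s(\boldsymbol u)/D(\boldsymbol u)$ whenever $D(\boldsymbol u)>0$.

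We also need three weight functions of $\boldsymbol u=(\boldsymbol x',\boldsymbol z)$:

$$A_0=[\boldsymbol x'=\boldsymbol x]\,C(\boldsymbol z),\qquad A_1=C(\boldsymbol x,\boldsymbol z),\qquad A_2=C(\boldsymbol x').$$

To obtain circuits for them on the same restricted vtree, sum out $\boldsymbol V\setminus\boldsymbol U$ as above and edit the leaves. For $A_0$, replace each $\boldsymbol X$-leaf by its total times the indicator of the value in $\boldsymbol x$. For $A_1$, replace each $\boldsymbol X$-leaf by the constant table equal to its value at $\boldsymbol x$. For $A_2$, replace each $\boldsymbol Z$-leaf by the constant table equal to its total. Then

$$\mathrm{BD}=\frac{\sum_{\boldsymbol u}A_0(\boldsymbol u)\,p(\boldsymbol y|\boldsymbol u)}{C(\emptyset)},\qquad
\mathrm{FD}=\frac{\sum_{\boldsymbol u}A_1(\boldsymbol u)A_2(\boldsymbol u)\,p(\boldsymbol y|\boldsymbol u)}{C(\boldsymbol x)\,C(\emptyset)}.\tag4$$

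If $C(\boldsymbol x)=0$, both values are zero and we stop.

**Step 3: Local expansions.** Let $\rho=1+1/(2h)$, so that $\rho^h<2$. For each positive parameter, put $e(\theta)=\lceil\log_\rho\theta\rceil$.

If $a_s(\boldsymbol u)>0$, exactly one induced tree of $a_s$ is nonzero at $\boldsymbol u$. Let $E_s(\boldsymbol u)$ be the sum of $e(\theta)$ over the parameters that this tree uses. It is an integer of absolute value $\Lambda^{O(1)}$, and

$$\tfrac12\rho^{E_s(\boldsymbol u)}\le a_s(\boldsymbol u)\le\rho^{E_s(\boldsymbol u)}.$$

If $a_s(\boldsymbol u)=0$, put $E_s(\boldsymbol u)=-\infty$ and $\rho^{-\infty}=0$.

Let $c(\boldsymbol u)=\sum_s\rho^{E_s(\boldsymbol u)}$. Where $D>0$ we have $1/2\le D/c\le1$, and we define

$$g=\frac{\sum_sb_s}{c}\sum_{i=0}^{N}\Big(1-\frac Dc\Big)^i=p(\boldsymbol y|\boldsymbol u)\Big(1-\big(1-D/c\big)^{N+1}\Big).$$

Elsewhere put $g=0$. Then $g$ approximates $p(\boldsymbol y|\boldsymbol u)$ everywhere with relative error at most $2^{-N-1}$. The weights in (4) are non-negative, so it suffices to evaluate (4) exactly with $g$ in place of the conditional.

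**Step 4: Separating the $k$ circuits.** For integers $e$ in the range above, $0\le m\le N$ and $d\in\{0,1\}$, define

$$\varphi_{s,e,m,d}(\boldsymbol u)=[E_s(\boldsymbol u)=e]\;a_s(\boldsymbol u)^m\,b_s(\boldsymbol u)^d,$$

with $0^0=1$. On each level set of the vector $(E_s)_s$, the function $c$ is constant. There, $g$ is an explicit polynomial in those $a_s,b_s$ for which $E_s$ is finite.

Multiply each such polynomial by the indicator of its level set, substitute $[E_s=-\infty]=1-\sum_e\varphi_{s,e,0,0}$, and add the results. This expresses $g$ as a rational linear combination of $\Lambda^{O(k)}$ products, each containing at most one factor $\varphi_{s,e,m,d}$ for each $s$. The coefficients are computable in time $\Lambda^{O(k)}$.

**Step 5: Exact moments.** Introduce one indeterminate $\lambda_s$ for each $s$. In $a_s$, keep the zero parameters and replace each positive $\theta$ by $\theta^m(\theta')^d\lambda_s^{e(\theta)}$. An induced tree that vanishes at $\boldsymbol u$ in $a_s$ uses a zero parameter, so it also vanishes in $b_s$ and in the new circuit. The new circuit therefore computes

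$$\sum_e\varphi_{s,e,m,d}(\boldsymbol u)\,\lambda_s^e.$$

For each $s$, choose either a pair $(m,d)$ or no circuit. There are at most $(2N+3)^k$ choices. For each choice, apply Lemma 1 over the ring of Laurent polynomials to the chosen circuits together with $A_0$ (for BD), or with $A_1$ and $A_2$ (for FD). The coefficients of the results are the weighted sums of all the products from Step 4.

Each application involves at most $k+1$ circuits for BD and at most $k+2$ for FD, all of size at most $|C|$. Every intermediate polynomial has $\Lambda^{O(k)}$ coefficients. Each coefficient is a sum of at most $|C|^{(k+2)h}$ products of at most $(k+2)h(N+1)$ dyadic parameters, so it has $(k\Lambda)^{O(1)}$ bits. A ring operation thus costs $\Lambda^{O(k)}$, as do the final linear combination and the division in (4). The stated bounds follow. ∎

### A.5 Proof of Theorem 3

We reduce from computing the number $i(G)$ of independent sets of a graph $G$, which is #P-complete [15].

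**Step 1: Subset sums.** Let $G$ have vertices $1,\dots,\nu$. Create one item for each vertex and each edge, $n$ items in total. Define weights $\alpha_i$ and a target $\tau$ by their four digits in base $2n\nu^2+1$:

$$\text{vertex }v:\ (1,0,v,v^2),\qquad \text{edge }uv:\ (0,1,\,2\nu-u-v,\,2\nu^2-u^2-v^2),\qquad\tau:\ (2,1,2\nu,2\nu^2).$$

These are positive integers bounded by a polynomial in $n$, and adding a subset of the items causes no carries. As in the classical Sidon construction [16], $u+v$ and $u^2+v^2$ determine $\{u,v\}$. So a subset has weight $\tau$ exactly when it consists of an edge and its two endpoints.

For $\boldsymbol\kappa\in\{0,1\}^\nu$ and $\bar{\boldsymbol w}\in\{0,1\}^n$, put

$$\sigma=\sum_i\alpha_iw_i,\qquad\sigma_{\boldsymbol\kappa}=\sum_i\alpha_i\kappa_iw_i,\qquad A=\sum_i\alpha_i,$$

where $\kappa_i=1$ for edge items. Then $\sigma_{\boldsymbol\kappa}\le\sigma\le A$. If $\boldsymbol\kappa$ is an independent set, no $\bar{\boldsymbol w}$ has $\sigma_{\boldsymbol\kappa}=\tau$. Otherwise some $\bar{\boldsymbol w}$ has $\sigma=\sigma_{\boldsymbol\kappa}=\tau$.

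**Step 2: The circuit.** Put

$$\gamma=2^{2n+10},\qquad\delta=\gamma^{-2\tau-1},\qquad H=\gamma^{6A+2\tau+2},\qquad J=\gamma^{4(\sigma_{\boldsymbol\kappa}-\tau)}.$$

Let $\boldsymbol W=(B,\bar{\boldsymbol W})$, where $B$ is one further bit. With $s=r\oplus b$, define $C$ as follows.

| | $x=0$, either $y$ | $x=1,\ y=0$ | $x=1,\ y=1$ |
|---|---|---|---|
| $s=0$ | $H\gamma^{-2\sigma}$ | $1$ | $1$ |
| $s=1$ | $1$ | $J$ | $\delta$ |

Every entry is a constant times a product over the items, and each factor depends only on $W_i$ or on $(K_i,W_i)$. Use the vtree that splits off $B,R,X,Y$ and then the items one at a time, with each pair $(K_i,W_i)$ forming a two-leaf subtree. Branch on $B,R,X,Y$, and within each pair branch on $K_i$. The circuit is positive and strongly deterministic, and has $O(1)$ nodes per scope. Its parameters have polynomially many bits, and it can be built in polynomial time.

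For claim 3, let $\boldsymbol U$ be any conditioning set. In each pair that meets $\boldsymbol U$ only in $W_i$, branch on $W_i$ instead. The resulting equivalent circuit is $(\boldsymbol U\cup\{B,R,X,Y\})$-deterministic. It has defect at most 16, so Theorem 2 applies.

**Step 3: The value of the formula.** Let $f_s(x,y)$ be row $s$ of the table, normalized over the four values of $(x,y)$. It depends on $\boldsymbol\kappa$ and $\bar{\boldsymbol w}$. For fixed $\boldsymbol\kappa$, put

$$q_s(y)=\sum_{\bar{\boldsymbol w}}p(\bar{\boldsymbol w}|\boldsymbol\kappa)f_s(1,y),\qquad q=q_0+q_1,\qquad\pi_{\boldsymbol\kappa}=\frac{q(1)}{q(0)+q(1)}.$$

The bit $B$ is fair and independent of $(\boldsymbol K,\bar{\boldsymbol W})$. So for either $r$, the value of (1) is $F=\sum_{\boldsymbol\kappa}p(\boldsymbol\kappa)\pi_{\boldsymbol\kappa}$.

We have $H\gamma^{-2\sigma}\ge\gamma^{4A+2\tau+2}$ and $J\le\gamma^{4A}$. The eight entries of the table therefore total $2H\gamma^{-2\sigma}(1+\eta)$, with $0\le\eta\le1/\gamma$. Also $1\le\sum_{\bar{\boldsymbol w}}\gamma^{-2\sigma}\le(1+\gamma^{-2})^n\le2$. It follows that $p(\boldsymbol\kappa)$ is within a factor $1+1/\gamma$ of $2^{-\nu}$, and that

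$$\tfrac14\gamma^{-2\sigma}\le p(\bar{\boldsymbol w}|\boldsymbol\kappa)\le2\gamma^{-2\sigma}.$$

The first row of the table gives $q_0(y)\le\gamma^{-2\tau-2}=\delta/\gamma$. In the second row, $f_1(1,1)=\delta/(2+\delta+J)$ is at most $\delta/2$ everywhere, and at least $\delta/4$ at $\bar{\boldsymbol w}=\boldsymbol0$. Hence

$$\delta/16\le q(1)\le\delta.$$

Suppose that $\boldsymbol\kappa$ is not independent. An assignment with $\sigma=\sigma_{\boldsymbol\kappa}=\tau$ has $J=1$, and contributes at least $\gamma^{-2\tau}/16=\gamma\delta/16$ to $q_1(0)$. Thus $\pi_{\boldsymbol\kappa}\le16/\gamma$.

Suppose instead that $\boldsymbol\kappa$ is independent. Every term of $q_1(0)$ is at most

$$2\gamma^{-2\sigma_{\boldsymbol\kappa}}\min(1,J)=2\gamma^{-2\tau-2|\sigma_{\boldsymbol\kappa}-\tau|}\le2\delta/\gamma.$$

Thus $q(0)\le2^{n+2}\delta/\gamma$, and $1-\pi_{\boldsymbol\kappa}\le2^{n+6}/\gamma$.

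Summing over $\boldsymbol\kappa$ gives $|F-i(G)/2^\nu|\le2^{n+7}/\gamma$, and so

$$|2^\nu F-i(G)|\le1/8.$$

Therefore $\nu+3\le|\boldsymbol V|$ bits of $F$ determine $i(G)$, and one bit determines it within a factor of three.

The latter task is NP-hard by the standard blow-up argument. Replace each vertex of a $\nu$-vertex graph by $\nu+4$ non-adjacent twins, and put $L=2^{\nu+4}-1$. If the original independence number is $a$, the new count lies in $[L^a,2^\nu L^a]$. Consecutive ranges are separated by a factor greater than nine, so the estimate determines $a$. This proves claim 2.

**Step 4: A causal model.** Fix $\boldsymbol\kappa$, and put $\xi_s=f_s(1,0)+f_s(1,1)$. The bounds above give $\xi_0\le\gamma^{-4A-2}$ and $1-\xi_1\ge\gamma^{-4A}/2$. Hence $\xi_0+\xi_1\le1$.

Define an auxiliary joint distribution as follows. Draw fair bits $B,Y_0$ and $\bar{\boldsymbol W}\sim p(\cdot|\boldsymbol\kappa)$ independently. Given $\bar{\boldsymbol W}$, and independently of $(B,Y_0)$, draw $(X^0,X^1,Y_1)$ to be

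- $(1,0,y)$ with probability $f_0(1,y)$;
- $(0,1,y)$ with probability $f_1(1,y)$;
- otherwise $(0,0,y)$, where $y$ is a fresh Bernoulli$(\pi_{\boldsymbol\kappa})$ bit.

Put $X_r=X^{r\oplus B}$. The event $\{(X_0,X_1)=(1,0),\,Y_1=y\}$ has probability $q(y)/2$, and the same holds with $(0,1)$. Thus $Y_1$ is Bernoulli$(\pi_{\boldsymbol\kappa})$ given each possible value of $(X_0,X_1)$. Since $Y_0$ is independent of everything else, the pairs $(X_0,X_1)$ and $(Y_0,Y_1)$ are independent.

Let the latent variable $U_1$ hold one draw of $(X_0,X_1)$ for each $\boldsymbol\kappa$. Let the latent variable $U_2$ hold one draw of $(Y_0,Y_1)$ for each $\boldsymbol\kappa$. All these draws are independent. Generate the observed variables in order, using private noise:

1. Draw $\boldsymbol K\sim p(\boldsymbol K)$, and select the entries of $U_1$ and $U_2$ indexed by $\boldsymbol K$.
2. Draw $\boldsymbol W$ from its auxiliary conditional distribution given those entries.
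3. Draw $R\sim p(R|\boldsymbol W,\boldsymbol K)$.
4. Set $X=X_R$ and $Y=Y_X$.

Here $U_1$ affects only the mechanisms of $\boldsymbol W$ and $X$, and $U_2$ only those of $\boldsymbol W$ and $Y$. So the model has the required graph.

By the independence of the two pairs, the first two steps reproduce the auxiliary distribution given $\boldsymbol K$. Now condition on $(\boldsymbol\kappa,\boldsymbol w,r)$ and put $s=r\oplus b$. The outcome $(X,Y)=(1,y)$ has probability $f_s(1,y)$. The outcome $(0,y)$ has probability $(1-\xi_s)/2=f_s(0,y)$. The model therefore generates exactly $p$, which proves claim 1. ∎
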